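# The misspecification penalty as an exact Kullback–Leibler divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measuring how wrong a working model is matters whenever misspecified models are compared. The generalized BIC with prior probability ($\mathrm{GBIC}_p$) of Lv and Liu measures it by the Kullback–Leibler divergence between Gaussian approximations to the true and working laws of the sufficient statistic. We ask whether this penalty is the limit of the divergence between the exact laws. For independent and identically distributed observations we give a necessary and sufficient condition, which extends Barron's entropic central limit theorem to non-Gaussian reference laws, and we characterize the working models for which it always holds. Log-concavity is not enough: the divergence can exceed any prescribed sublinear sequence while the penalty is zero. For bounded deterministic designs, the penalty is correct under second-moment conditions in the usual continuous families. For nonnegative responses with working tails $\exp(-z^a)$ and $d\ge2$ covariates, it is correct when $a<1+2/d$ and can fail when $a>1+2/d$. For integer responses, the divergence is governed by the smallest rational subspace containing the columns of the design.

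## 1. Introduction

Suppose that independent responses $Y_1,\dots,Y_n$ are observed at deterministic covariate vectors $x_1,\dots,x_n\in\mathbb R^d$, and that a generalized linear model (GLM) is fitted to them. The maximum likelihood estimate and the posterior distribution depend on the data only through the sufficient statistic $X^TY=\sum_ix_iY_i$. Misspecification therefore affects them only by changing the law of this statistic. It is natural to ask how large that change is.

The classical answer compares two covariance matrices of $X^TY$: the matrix $B_n$ under the true model and the matrix $A_n$ under the best working model (White, 1982). Lv and Liu (2014) built this comparison into model selection. The misspecification term of their $\mathrm{GBIC}_p$ is the Kullback–Leibler (KL) divergence of $N(0,A_n)$ from $N(0,B_n)$, which they motivated by the central limit theorem. Demirkaya et al. (2022) extended the criterion to high dimensions. Weak convergence, however, bounds a KL divergence only from below. It leaves open whether the penalty describes the exact laws.

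The question is well understood when the working law is Gaussian. Following Linnik (1959), Barron (1986) proved that the divergence between a standardized sum and its Gaussian limit tends to zero if it is ever finite. Later work treats lattice variables (Takano, 1987; Gavalakis and Kontoyiannis, 2024), rates and non-identical summands (Bobkov et al., 2013, 2014), high dimensions (Deng et al., 2026) and conditional laws (Ye et al., 2026). With a Gaussian reference the log-density is quadratic, so the problem reduces to the entropy of one sum. Other references require lower bounds on the density of a second sum, far outside the range of the local limit theorem.

The closest result known to us is due to Hao and Grünwald (2024, Theorem 3). They found the same Gaussian divergence as the second-order term in the expected conditional log-likelihood ratio against an exponential family. Their setting is independent and identically distributed (i.i.d.) data, under regularity conditions that include a bounded continuous density or a lattice support.

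Here we give a necessary and sufficient condition in the i.i.d. case, assuming only finite variances and the usual smoothness or aperiodicity. It says that a sample from the working model must be able to reproduce one outlier from the true model cheaply enough. We then determine which working models meet the condition against every true model. With deterministic designs the geometry of the covariates also matters, and it produces the critical tail exponent $1+2/d$.

Section 2 defines the exact divergence. Section 3 presents its asymptotic expansions, and Section 4 collects the technical conditions and a general result for sums. Examples follow in Section 5 and open questions in Section 6. The proofs are in the Appendix.

## 2. Model misspecification and the sufficient statistic

### 2.1. The misspecification penalty

Let $G_n$ be the true law of $Y=(Y_1,\dots,Y_n)^T$ and let $X=(x_1,\dots,x_n)^T$, with $d$ fixed. The working family is
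$$P_\theta(dz)=\exp\{\theta z-b(\theta)\}\,\mu(dz),\qquad\theta\in\Theta,$$
where $\Theta$ is an open interval and $\mu$ is not a point mass. The best parameter $\beta_{n,0}$ solves
$$\sum_{i=1}^nx_i\{EY_i-b'(x_i^T\beta)\}=0.\tag{1}$$
We assume that it exists and put $\theta_i=x_i^T\beta_{n,0}\in\Theta$. Let $Z$ have the best working law $F_n=\bigotimes_iP_{\theta_i}$. By (1), $X^TY$ and $X^TZ$ have the same mean. Define
$$A_n=\operatorname{cov}(X^TZ),\qquad B_n=\operatorname{cov}(X^TY),\qquad H_n=A_n^{-1}B_n.$$

Write $I(P;Q)=\int\log(dP/dQ)\,dP$, with value $\infty$ unless $P\ll Q$. A random vector used as an argument of $I$ stands for its law. The divergence of $N(0,A_n)$ from $N(0,B_n)$ is $\Delta(H_n)$, where
$$\Delta(H)=\tfrac12\{\operatorname{tr}(H)-\log|H|-d\}.$$
By Proposition 2 of Lv and Liu (2014), $\mathrm{GBIC}_p$ adds $(1+\log n)d+2\Delta(\widehat H_n)$ to minus twice the maximized log-likelihood, where $\widehat H_n$ estimates the covariance contrast matrix $H_n$.

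### 2.2. The exact divergence

**Definition 1.** The *exact divergence* of the working model is $J_n=I(X^TY;X^TZ)$.

By the chain rule, $I(G_n;F_n)-J_n$ is the expected log-likelihood ratio conditional on $X^TY$. Thus $J_n$ is the part of the total misspecification that the likelihood function can see. Our question is whether $J_n=\Delta(H_n)+o(1)$.

For integer responses there is an arithmetic obstruction. Take the smallest subspace of $\mathbb R^n$ that is spanned by rational vectors and contains the columns of $X$. Let $r$ be its dimension, and let $\widetilde X$ be an $n\times r$ integer matrix whose columns span it.

**Proposition 1.** *Suppose that $\mu$ is concentrated on $\mathbb Z$ and $I(G_n;F_n)<\infty$.*

*a) If the GLM with design $\widetilde X$ has best working law $\widetilde F_n$ and exact divergence $\widetilde J_n$, then $J_n=\widetilde J_n+I(\widetilde F_n;F_n)$.*

*b) If $r=n$, then $J_n=I(G_n;F_n)$. This is the case for Lebesgue-almost every value of any one column of $X$.*

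Part b) expresses the familiar degeneracy of conditional inference in logistic regression with continuous covariates; see, for example, Barber and Janson (2022). Part a) reduces the study of integer responses to integer designs.

## 3. Asymptotic expansions of the exact divergence in misspecified models

### 3.1. A necessary and sufficient condition for i.i.d. observations

Let $\xi_1,\xi_2,\dots$ be i.i.d. with law $G$ on $\mathbb R^d$, and let $\zeta_1,\zeta_2,\dots$ be i.i.d. with law $F$. These may be the true and working sufficient statistics of one replicate of a design, but $F$ need not belong to an exponential family. Denote the covariance matrices of $G$ and $F$ by $B$ and $A$, and put
$$H=A^{-1}B,\qquad J_n=I(G^{*n};F^{*n}).$$
A bar denotes centring at the mean. Define
$$L_n(y)=-\log P\big(\|\bar\zeta_1+\dots+\bar\zeta_n-y\|\le n\big),\qquad R_n=n\,EL_n(\bar\xi_1).$$
Thus $L_n(y)$ is the cost for $n$ working observations to reproduce an outlier $y$, and $R_n$ is the expected total cost over a true sample.

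**Theorem 1.** *Under Condition 1 in Section 4.1, $J_n\to\Delta(H)$ if and only if $J_n$ is finite for all large $n$ and $R_n\to0$. More precisely,*
$$J_n\ge\Delta(H)+\{1-o(1)\}R_n-o(1).\tag{2}$$
*If $J_n$ is finite for all large $n$, there are a constant $C$ and integers $k_n\asymp n$ such that*
$$J_n\le\Delta(H)+CR_{k_n}+o(1).\tag{3}$$

For Gaussian $F$ we have $nL_n(y)\le C(1+\|y\|^2)$, so $R_n\to0$ by dominated convergence. Finiteness of one $J_m$ then gives finiteness of all later ones, because convolution does not decrease entropy. Taking $A=B$ recovers Barron's theorem.

### 3.2. Working models for which the penalty is always correct

The true law is unknown, so a condition on $F$ alone is desirable. Let $\mathcal G(F)$ be the set of laws $G$ such that $I(G;F)<\infty$ and the pair $(G,F)$ satisfies Condition 1.

**Theorem 2.** *Let $F$ be as in Condition 1. The following are equivalent.*

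*a) $J_n\to\Delta(H)$ for every $G\in\mathcal G(F)$.*

*b) $J_n$ is bounded for every $G\in\mathcal G(F)$ with $H=I_d$.*

*c) $\displaystyle\limsup_{n\to\infty}\ \sup_{y:\,L_1(y)<\infty}\frac{nL_n(y)}{1+\|y\|^2+L_1(y)}<\infty$.*

*Suppose further that $d=1$ and $F$ has density $e^{-V}$, where $V(x)$ and $V(-x)$ are nondecreasing for large $x$ and may be infinite. Then these statements are also equivalent to the following.*

*d) There are $C$ and $x_0>0$ such that, for each choice of sign,*
$$\frac{V(\pm x)}{x^2}\le C\Big\{1+\frac{V(\pm y)}{y^2}\Big\}\qquad\text{whenever }x_0\le x\le y.$$

Statement d) allows tails heavier or lighter than Gaussian, including $V(x)=|x|^a+\text{const}$ for every $a>0$. It fails when $1+V(x)/x^2$ drops by arbitrarily large factors. Convexity of $V$ does not prevent this, and the failure can be severe.

**Proposition 2.** *For every $G\in\mathcal G(F)$ we have $J_n=o(n)$. For every sequence $\epsilon_n\to0$ there are a strongly log-concave law $F$ on $\mathbb R$ and $G\in\mathcal G(F)$ such that $H=1$ and $J_n\ge n\epsilon_n$ for all large $n$.*

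### 3.3. GLMs with deterministic designs

We return to the setting of Section 2, in which both the mean and the shape of each response may be misspecified.

**Theorem 3.** *Under Conditions 2–4 in Section 4.1,*
$$J_n=\tfrac12\{\operatorname{tr}(H_n)-\log|H_n|-d\}+o(1).$$

The theorem covers normal, gamma and inverse Gaussian regression with real designs. It also covers logistic, Poisson and negative binomial regression with integer designs; see Appendix B. The true densities may be unbounded and discontinuous, and third moments need not exist.

For nonnegative responses, Condition 4 requires a tail exponent below $1+2/\max(d,2)$. The reason is that an outlier at an extreme design point can be reproduced only by observations at nearby points. This exponent cannot be raised.

**Theorem 4.** *Let $\mu(dz)=\exp(-z^a)\,dz$ on $(0,\infty)$, with $a>1+2/\max(d,2)$. There are designs and true models satisfying Conditions 2 and 3 for which $H_n=I_d$ and $J_n\to\infty$.*

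## 4. Technical conditions and results

### 4.1. Technical conditions

A law on $\mathbb R^d$ is *spread out* if some convolution power has a nonzero absolutely continuous component. A law on $\mathbb Z^d$ is *aperiodic* if the differences of its atoms generate $\mathbb Z^d$. Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. Conditions involving $n$ are required only for large $n$.

**Condition 1.** $G$ and $F$ have finite second moments and the same mean. They are both spread out, or both aperiodic on $\mathbb Z^d$.

**Condition 2.** $\max_i\|x_i\|\le C$, $\lambda_{\min}(X^TX)\ge cn$, and the $\theta_i$ lie in a fixed compact subset of $\Theta$. The variables $Y_i^2$ are uniformly integrable over $i$ and $n$, and $I(G_n;F_n)=O(n)$.

**Condition 3.** One of the following holds.

(i) $\mu$ has a Lebesgue density.

(ii) $\mu$ is concentrated on $\mathbb Z$, $X$ has integer entries, and there are at least $cn$ disjoint index sets of size at most $C$ with two properties. The rows in each set generate $\mathbb Z^d$, and each response in these sets takes two consecutive values with probability at least $c$ each.

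**Condition 4.** Let $\mathcal S$ be the convex hull of the support of $\mu$. For some $\theta\in\Theta$,
$$-\log P_\theta([z-1,z+1])\le C(1+|z|^a),\qquad z\in\mathcal S,$$
where either (i) $\mathcal S=\mathbb R$ and $a=2$, or (ii) $1\le a<1+2/\max(d,2)$.

Condition 1 is the usual hypothesis for a central limit theorem in total variation, and it makes $A$ and $B$ nonsingular. Condition 2 allows a nonvanishing amount of misspecification in every observation. The integrality of $X$ in Condition 3(ii) cannot be dropped, by Proposition 1. Condition 4 concerns only the working family.

### 4.2. Divergence between two sums of independent vectors

Theorems 1–4 rest on one result for triangular arrays. Let $\mathbb G$ be $\mathbb R^d$ or $\mathbb Z^d$, with Lebesgue or counting measure $\lambda$ and frequency domain $\mathbb R^d$ or $[-\pi,\pi]^d$, respectively. For $0<\delta<1$, let $\mathcal U_\delta$ be the class of laws $U$ on $\mathbb G$ that are supported in $\{\|s\|\le1/\delta\}$, have $\lambda$-density at most $1/\delta$, and satisfy
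$$|\widehat U(t)|\le\exp\{-\delta\min(\|t\|^2,1)\}$$
on the frequency domain. Here $\widehat U$ is the characteristic function.

For each $n$, let $\xi_1,\dots,\xi_n$ be independent vectors in $\mathbb G$, and likewise $\zeta_1,\dots,\zeta_n$. Their laws may depend on $n$. Put $S=\sum_i\xi_i$, $T=\sum_i\zeta_i$ and $T_K=\sum_{i\in K}\zeta_i$. Let $B_n=\operatorname{cov}(S)$, $A_n=\operatorname{cov}(T)$ and $H_n=A_n^{-1}B_n$.

**Condition 5.** $ES=ET$, and the variables $\|\xi_i\|^2$ and $\|\zeta_i\|^2$ are uniformly integrable over $i$ and $n$. For some fixed $\delta$ there are at least $\delta n$ disjoint index sets, called blocks, such that the law of each block sum of the $\xi_i$, and of each block sum of the $\zeta_i$, dominates $\delta$ times a member of $\mathcal U_\delta$.

Define
$$\Lambda_n(y)=-\log P(\|\bar T-y\|\le n),\qquad \Lambda_{n,\epsilon}(y)=-\log\max_{|K|\le\epsilon n}P(\|\bar T_K-y\|\le\epsilon n),$$
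and write $E[W;D]$ for $E(W1_D)$.

**Theorem 5.** *Assume Condition 5.*

*a) We have*
$$I(S;T)\ge\Delta(H_n)+\{1-o(1)\}\sum_iE[\Lambda_n(\bar\xi_i);\|\bar\xi_i\|>n/2]-o(1).$$

*b) If also $\sum_iI(\xi_i;\zeta_i)=O(n)$, then for every sufficiently small fixed $\epsilon>0$,*
$$I(S;T)\le\Delta(H_n)+\sum_iE[\Lambda_{n,\epsilon}(\bar\xi_i);\|\bar\xi_i\|>\epsilon n]+o(1).$$

## 5. Examples

### 5.1. Linear models

Take a normal working model with fixed variance, a design as in Condition 2, and responses with uniformly integrable squares. Theorem 3 applies as soon as the responses have densities whose average differential entropy is bounded below.

Now truncate the normal family to $(0,\infty)$. With an intercept only and i.i.d. responses, the penalty is always correct by Theorem 2. For the harmonic design $x_i=(1,\cos(2\pi i/n),\sin(2\pi i/n))^T$, however, the proof of Theorem 4 gives true models with $H_n=I_3$ and $J_n\ge cn/\log n$.

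### 5.2. Nonlinear models

Consider Poisson regression on an intercept and the log-dose, with $n/3$ observations at each of three doses. Let the true means be fixed and log-linear in the log-dose. Let the counts be negative binomial with variance $\tau>1$ times the mean. Then $H_n=\tau I_2$ and $\Delta(H_n)=\tau-1-\log\tau$, whatever the doses.

For doses $1,2,4$, rescaling the second column makes the design integral. Theorem 3 gives $J_n\to\tau-1-\log\tau$.

For doses $1,2,3$, the ratio $\log3/\log2$ is irrational, so $\widetilde X$ consists of the three group indicators. Here $\widetilde F_n=F_n$, and Proposition 1 and Theorem 3 give
$$J_n\to\tfrac32(\tau-1-\log\tau).$$
If the three means are not log-linear, $J_n$ stays bounded for the first set of doses and grows linearly for the second.

## 6. Discussions

The misspecification penalty of $\mathrm{GBIC}_p$ is, up to $o(1)$, the divergence between the exact laws of the sufficient statistic in the standard continuous GLMs, and in the standard discrete ones with suitable integer designs. The identification can fail because of irregular working tails, light one-sided tails at extreme design points, or irrational covariates with integer responses.

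Our results concern the population matrix $H_n$ in fixed dimension. They do not address its estimation or the performance of $\mathrm{GBIC}_p$ as a selector. The critical case $a=1+2/\max(d,2)$ between Theorems 3 and 4 remains open, as do rates of convergence and the extension to unbounded covariates.

## Appendix A. Proofs

The proof of Theorem 5 uses none of the other results. We use the Donsker–Varadhan inequality
$$I(P;Q)\ge\int h\,dP-\log\int e^h\,dQ,\tag{4}$$
valid for $h$ bounded below with $\int e^h\,dQ<\infty$. Partition $\mathbb R^d$ into congruent cubes of diameter one, and let $Q(s)$ be the cube containing $s$. Fix positive weights $\omega(Q)$ that sum to one and satisfy $-\log\omega(Q(s))\le C(1+\|s\|)$.

### A.1. Proof of Theorem 1

We have
$$L_{j+k}(y+y')\le L_j(y)+L_k(y'),\qquad\sup_{\|y\|\le n/2}L_n(y)=o(1/n).\tag{5}$$
The first statement follows from independence and the triangle inequality. The second follows from the uniform integrability of $\|\bar T\|^2/n$, which is shown at the start of Section A.5.

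**Lemma 1.** *A law on $\mathbb R^d$ supported in $\{\|s\|\le R\}$ with density at most $R$ belongs to $\mathcal U_\delta$ for some $\delta=\delta(R,d)$. A finitely supported aperiodic law on $\mathbb Z^d$ belongs to some $\mathcal U_\delta$.*

*Proof.* For independent $W,W'$ with law $U$, we have $1-|\widehat U(t)|^2=E\{1-\cos t^T(W-W')\}$. In the first case, $t^T(W-W')$ is bounded by $2R\|t\|$ and has density at most $C/\|t\|$. It therefore lies within $\rho\min(\|t\|,1)$ of $2\pi\mathbb Z$ with probability at most $C\rho$. A small fixed $\rho$ gives $1-|\widehat U(t)|^2\ge c\min(\|t\|^2,1)$.

In the second case, the covariance is nonsingular and $|\widehat U|<1$ on $[-\pi,\pi]^d\setminus\{0\}$. Taylor's theorem and compactness give the claim. ∎

A nonzero absolutely continuous measure dominates a multiple of the uniform law on some bounded set. An aperiodic law dominates a multiple of a finitely supported aperiodic law. By Lemma 1 there is thus $m_0$ such that, for each $m\ge m_0$, both $G^{*m}$ and $F^{*m}$ dominate a multiple of a member of some $\mathcal U_\delta$. Condition 5 holds with blocks of size $m_0$, and Theorem 5a) with (5) gives (2).

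For (3), choose $m\ge m_0$ such that $J_k<\infty$ for all $k\ge m$. Divide the summands into $N=\lfloor n/m\rfloor$ groups, all of size $m$ except the last, whose size lies in $[m,2m)$. The $N$ group sums satisfy the hypotheses of Theorem 5b), each forming its own block.

Put $k_n=m\lfloor\epsilon N/(2m^2)\rfloor$. For $j<2m$, the number $jk_n$ is a multiple of $m$ and is at most $\epsilon N$. Taking $K$ to consist of $jk_n/m$ groups of size $m$, we obtain
$$\Lambda_{N,\epsilon}(y_1+\dots+y_j)\le L_{jk_n}(y_1+\dots+y_j)\le\sum_{i\le j}L_{k_n}(y_i).$$
Hence $J_n\le\Delta(H)+(n/k_n)R_{k_n}+o(1)$, which is (3). The stated equivalence follows from (2) and (3).

### A.2. Proof of Theorem 2

Translate so that $F$ has mean zero. The following lemma inserts outliers without changing the mean or covariance.

**Lemma 2.** *There is $c_F>0$ with the following property. Suppose that $F(D_k)>0$, $p_k\ge0$ and $\sum_kp_k\sup_{y\in D_k}(1+\|y\|^2)\le c_F$, and put $\nu=\sum_kp_kF(\cdot\mid D_k)$. Then some law $G$ with the same mean and covariance as $F$ satisfies*
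$$\tfrac12F+\nu\le G\le\tfrac32F+\nu,\qquad I(G;F)\le\log3+\sum_kp_k\log\{1/F(D_k)\}.$$

*Proof.* Let $v(y)$ list the monomials of degree at most two, and let $\mathcal V$ be the smallest linear space containing $v(\zeta_1)$ almost surely. The map $h\mapsto\int hv\,dF$ sends $L^\infty(F)$ onto $\mathcal V$, since a vector orthogonal to its range is orthogonal to $v(\zeta_1)$ almost surely. As $\mathcal V$ is finite-dimensional, the map has a bounded right inverse.

Since $\nu\ll F$, we have $\int v\,d\nu\in\mathcal V$. For small $c_F$ there is therefore $h$ with $|h|\le1/2$ and $\int hv\,dF=\int v\,d\nu$. Take $G=(1-h)F+\nu$. The last bound follows from the convexity of $I(\cdot\,;F)$. ∎

*c) implies a).* Let $G\in\mathcal G(F)$, so that $J_n\le nI(G;F)<\infty$. Apply (4) with $e^{h(y)}=1+\omega(Q(y))/F(Q(y))$. Since $L_1(y)\le-\log F(Q(y))$, we obtain $EL_1(\xi_1)<\infty$. By c), (5) and dominated convergence, $R_n\to0$. Theorem 1 gives a), and a) clearly implies b).

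*b) implies c).* If c) fails, there are $n_k\to\infty$ and $y_k$ such that
$$n_kL_{n_k}(y_k)\ge4^kr_k,\qquad r_k=1+\|y_k\|^2+L_1(y_k)<\infty.$$
Apply Lemma 2 with $D_k=\{\|y-y_k\|\le1\}$ and $p_k=c2^{-k}/r_k$. The resulting $G$ dominates $F/2$, so it lies in $\mathcal G(F)$, and $H=I_d$.

Put $m_k=\lceil n_k/2\rceil$. By (5), $L_{m_k}(y)\ge L_{n_k}(y_k)-o(1/n_k)$ uniformly on $D_k$. Hence $R_{m_k}\ge c2^{k-1}-o(1)$, and $J_{m_k}\to\infty$ by (2).

For the equivalence with d), we treat $y>0$; the other sign is symmetric. If $V$ is eventually infinite, both c) and d) hold on this side. Otherwise take $x_0\ge1$ so large that $V$ is finite, nonnegative and nondecreasing on $[x_0,\infty)$. Then
$$V(y-1)-\log2\le L_1(y)\le V(y),\qquad y\ge x_0+1.\tag{6}$$

*d) implies c).* By (5) we may assume that $y>n/2$. Let $j=\min\{\lfloor n/2\rfloor,\lfloor y/(x_0+1)\rfloor\}$. For large $n$ we have $j\ge cn$ and $x_0+1\le y/j\le y-1$. By (5) and (6),
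$$L_n(y)\le jL_1(y/j)+L_{n-j}(0)\le jV(y/j)+1.$$
Using d) and then (6), we get
$$nL_n(y)\le n+Cy^2\{1+V(y-1)/(y-1)^2\}\le C\{y^2+L_1(y)\}.$$

*c) implies d).* Suppose that d) fails. For arbitrarily large $t$ there are then $x_0+1\le x\le y$ such that $V(x)\ge t^2Mx^2$, where $M=1+V(y)/y^2$. Put $z_*=\inf\{z\ge x:V(z)\le Mz^2\}$. Monotonicity gives $V(z_*)\le Mz_*^2$ and $z_*\ge tx$. It also gives, for all $z\ge x$,
$$V(z)\ge\max\{t^2Mx^2,\ M\min(z,z_*)^2\}\ge tMx\min(z,z_*).$$
Let $u(z)=\min(z,z_*)1\{z>x\}$. Then
$$E\exp\{tMx\,u(\zeta_1)/2\}\le C_0:=1+\int e^{-V/2},$$
which is finite by the Cauchy–Schwarz inequality and the finite variance of $F$.

Take $n=\lfloor z_*/(4x)\rfloor$, so that $n\ge z_*/(8x)\ge t/8$. If $\sum_{i\le n}\zeta_i\ge z_*-n$, then $\sum_{i\le n}u(\zeta_i)\ge z_*/2$. Markov's inequality gives $L_n(z_*)\ge tMxz_*/4-n\log C_0$, and hence
$$nL_n(z_*)\ge(tM/32-\log C_0)z_*^2.$$
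By (6), $1+z_*^2+L_1(z_*)\le3Mz_*^2$. Letting $t\to\infty$ shows that c) fails.

### A.3. Proof of Theorem 3

We apply Theorem 5 to $\xi_i=x_iY_i$ and $\zeta_i=x_iZ_i$. Equality of means, uniform integrability and $\sum_iI(\xi_i;\zeta_i)=O(n)$ follow from (1) and Condition 2.

*1) Construction of blocks.* Suppose first that $\mu$ has a density. Choose $c_1>0$ so small that deleting any $2c_1n$ rows leaves a Gram matrix with smallest eigenvalue at least $cn/2$. For large $C_1$, at most $c_1n$ indices have $I(Y_i;Z_i)>C_1$, and we delete them. By the Cauchy–Binet formula, some $d$ remaining rows have squared determinant at least $(c/2)^d$. Removing such rows repeatedly gives $\lfloor c_1n/d\rfloor$ blocks.

Let $i$ belong to a block, and let $g_i$ be the density of $Y_i$. Choose $R_0$ such that $P(|Y_i|>R_0)\le1/4$ for all $i$. The set $D=\{y:|y|\le R_0,\ g_i(y)>R\}$ has Lebesgue measure at most $1/R$. Thus $P(Z_i\in D)\le C\mu(D)\to0$ uniformly as $R\to\infty$. The standard inequality
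$$P(Y_i\in D)\log\{1/P(Z_i\in D)\}\le I(Y_i;Z_i)+\log2$$
then gives $P(Y_i\in D)\le1/4$ for a fixed large $R$.

Hence the law of $Y_i$ dominates half of a law on $[-R_0,R_0]$ with density at most $2R$. The same holds for $Z_i$. The determinant bound and Lemma 1 now give Condition 5.

In the integer case, use the index sets of Condition 3(ii) as blocks. The consecutive values $k_i,k_i+1$ are bounded, because the second moments are. They are atoms of $\mu$, because $G_n\ll F_n$. So $Z_i$ also takes them with probabilities bounded below. Both block sums therefore dominate a fixed multiple of the law of $\sum x_i(k_i+e_i)$, where the $e_i$ are independent fair Bernoulli variables. These laws are aperiodic and finite in number, so Lemma 1 applies.

*2) Reduction to a bound on the cost.* By Theorem 5a), $J_n\ge\Delta(H_n)-o(1)$. Fix $\epsilon$ as in Theorem 5b). On the event $\|\bar\xi_i\|>\epsilon n$ we have $|Y_i|\ge cn$. We will find deterministic $w_i\ge0$ such that, on this event,
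$$\Lambda_{n,\epsilon}(\bar\xi_i)\le w_iY_i^2/n,\qquad\text{with }\sum_iw_i=O(n).\tag{7}$$
The sum in Theorem 5b) is then at most $C\max_iE[Y_i^2;|Y_i|\ge cn]=o(1)$, as required.

Let $\mathcal S_0$ be the convex hull of $\mathcal S\cup\{0\}$. By Condition 4 and the compactness of the range of the $\theta_j$, there is $r_0$ such that
$$-\log P(|Z_j-z|\le r_0)\le C(1+|z|^a),\qquad z\in\mathcal S_0.$$
Fix a small $\eta\in(0,\epsilon)$. Suppose that $|K|\le\eta n$, that $z_j\in\mathcal S_0$ for $j\in K$, and that $\|\sum_{j\in K}x_jz_j-x_iY_i\|\le\epsilon n/2$. If $|Z_j-z_j|\le r_0$ for all $j\in K$, then $\|\bar T_K-\bar\xi_i\|\le\epsilon n/2+C\eta n+C\le\epsilon n$. Consequently
$$\Lambda_{n,\epsilon}(\bar\xi_i)\le Cn+C\sum_{j\in K}|z_j|^a\le CY_i^2/n+C\sum_{j\in K}|z_j|^a.\tag{8}$$

Under Condition 4(i), let $K$ be a union of at least $cn$ blocks with $|K|\le\eta n$. In each block, $x_i$ is a linear combination of the rows with bounded coefficients. Averaging over the blocks gives $\sum_{j\in K}x_jz_j=x_iY_i$ with $|z_j|\le C|Y_i|/n$. Then (8) gives (7) with $w_i=C$.

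*3) The cost under Condition 4(ii).* Put $\alpha=a-1$ and $d'=\max(d,2)$, so that $\alpha<1$ and $\alpha d'<2$. We use the following theorem of Bronshtein and Ivanov (1975); see also Dudley (1974). For $l\ge1$ and $0<\rho<1$, every compact convex subset of $[-1,1]^l$ lies within distance $\rho$ of the convex hull of at most $C_l\rho^{-(l-1)/2}$ of its points.

For $k\ge1$, let $\rho_k=\epsilon2^{-k-1}$ and $N_k=Ck2^{k(d'-2)/2}$. We claim that every nonempty family of rows has a nonempty subfamily of size at most $N_k$, called a *kernel*, with the following property. Each row of the family is within $\rho_k$ of a nonnegative combination of at most $d$ kernel rows, whose coefficients sum to at most 2.

Rows with $\|x\|\le\rho_k$ are approximated by zero. Divide the others into $O(k)$ classes, according to the position and sign of a largest coordinate in absolute value and the dyadic range of $\|x\|_\infty$. Within a class, the points $x/\|x\|_\infty$ lie in one face of $[-1,1]^d$. This face has dimension $d-1$, and is a single point if $d=1$. The quoted theorem and Carathéodory's theorem select $O(2^{k(d'-2)/2})$ of these points, whose convex hull approximates the class within $c\rho_k$. Each approximation uses at most $d$ points. Undoing the normalization multiplies the coefficients by at most 2, which proves the claim.

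Remove a kernel from the design, then a kernel from what remains, and so on. This peeling device is taken from Agarwal et al. (2008). Let $m_{ik}$ be the step at which row $i$ is removed, capped at $\lfloor\eta n/d\rfloor$. The $j$th row to be removed leaves at step $j/N_k$ or later. Since $\alpha<1$,
$$\sum_i(n/m_{ik})^\alpha\le Cn+\sum_{j=1}^n(nN_k/j)^\alpha\le CnN_k^\alpha.\tag{9}$$

Average the approximations of $x_i$ given by the first $m_{ik}$ kernels. This yields coefficients $v_j$, at most $\eta n$ of them nonzero, with
$$0\le v_j\le2/m_{ik},\qquad\sum_jv_j\le2,\qquad\Big\|x_i-\sum_jv_jx_j\Big\|\le\rho_k.$$
Take the least $k\ge1$ with $|Y_i|\le2^kn$, so that $|Y_i|\ge c2^kn$, and put $z_j=v_jY_i$. Since $Y_i\in\mathcal S$ and $|Y_i|\ge cn$, for large $n$ the set $\mathcal S$ is unbounded on the side of $Y_i$. Thus $z_j\in\mathcal S_0$ and (8) applies. Moreover,
$$\sum_j|z_j|^a\le C|Y_i|^{1+\alpha}m_{ik}^{-\alpha}\le C\,\frac{Y_i^2}{n}\,2^{k(\alpha-1)}(n/m_{ik})^\alpha.$$
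So we may take $w_i=C+C\sum_{k\ge1}2^{k(\alpha-1)}(n/m_{ik})^\alpha$. By (9),
$$\sum_iw_i\le Cn+Cn\sum_{k\ge1}k^\alpha2^{k(\alpha d'/2-1)}=O(n).$$
This proves (7) and completes the proof.

### A.4. Proof of Theorem 4

Let $F=P_0$. For $y=y_n\to\infty$ and $p=p_n=o(y^{-2})$, apply Lemma 2 with the single set $D=[y,y+1]$ and weight $p$. This gives a law $G$ with $I(G;F)\le\log3+Cpy^a$. If each $Y_i$ has law $F$ or $G$, then $\beta_{n,0}=0$, $H_n=I_d$, and the $Y_i^2$ are uniformly integrable.

The designs below have $1\le\|x_i\|\le2$. Call row $i$ *exposed with margin* $\kappa\in(0,1]$ if some $v$ with $\|v\|\le2$ satisfies $v^Tx_i=\kappa$ and $v^Tx_j\le0$ for all $j\ne i$. For such a row let $s=x_i(y'-EY_i)$, where $y'\in D$. Since the $Z_j$ are nonnegative, $\|\bar T-s\|\le n$ implies
$$\kappa Z_i\ge v^TT\ge\kappa y-C_2n,$$
where $C_2\ge1$ depends only on $F$.

If $\kappa y\ge2C_2n$, then $\|s\|>n/2$ and $\Lambda_n(s)\ge-\log P(Z_i\ge y/2)\ge cy^a$. Suppose that Condition 2 holds and that $m$ exposed rows have responses with law $G$. Step 1 of Section A.3 and Theorem 5a) then give
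$$J_n\ge cmpy^a-o(1).\tag{10}$$

If $a>2$, let $x_1$ be minus the first coordinate vector, and let the other rows cycle through the coordinate vectors. Row 1 is exposed with margin 1. Give only $Y_1$ the law $G$, with $y=e^n$ and $p=ny^{-a}$. Condition 2 holds, and (10) gives $J_n\ge cn$.

If $a\le2$, then $d\ge3$. Take $x_i=(1,u_i^T)^T$, where the $u_i$ are unit vectors in $\mathbb R^{d-1}$ at mutual distances at least $cn^{-1/(d-2)}$. They are the centres of disjoint spherical caps of measure at least $c/n$. Every slab of sufficiently small fixed width thus contains at most half of them, which gives $\lambda_{\min}(X^TX)\ge cn$.

The vector $v=(\kappa-1,u_i^T)^T$ exposes row $i$ with margin $\kappa=cn^{-2/(d-2)}$. Give every response the law $G$, with $y=2C_2n/\kappa\asymp n^{d/(d-2)}$ and $p=y^{-2}/\log n$. Condition 2 holds, and (10) gives
$$J_n\ge c\,n^{\{(a-1)d-2\}/(d-2)}/\log n-o(1)\to\infty.$$

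### A.5. Proof of Theorem 5

A member of $\mathcal U_\delta$ has covariance at least $2\delta I_d$, as one sees by expanding its characteristic function at zero. So each block sum has covariance at least $2\delta^2I_d$. The eigenvalues of $A_n/n$ and $B_n/n$ are therefore bounded away from $0$ and $\infty$.

Split each $\xi_i$ by truncation at a large fixed level, and centre both parts. Any normalized subsum $n^{-1/2}\sum_{i\in K}\bar\xi_i$ then splits into a part with uniformly bounded fourth moment and a part with uniformly small second moment. Hence the squared norms of these subsums are uniformly integrable, and likewise for the $\zeta_i$. Together with the uniform integrability of the $\|\xi_i\|^2$, this gives, for each fixed $\epsilon>0$,
$$\max_iP(\|\bar S-\bar\xi_i\|>\epsilon n)=o(1/n),\qquad\sum_iE[\,n+\|\bar\xi_i\|;\|\bar\xi_i\|>\epsilon n]=o(1).\tag{11}$$

*1) The lower bound.* Put
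$$\gamma_n=\min_iP\Big(\max_{j\ne i}\|\bar\xi_j\|\le n/2,\ \|\bar S-\bar\xi_i\|\le n-1\Big),$$
which tends to 1 by (11). We prove a) with the factor $\gamma_n$. It suffices to consider subsequences along which $I(S;T)<\infty$, $A_n/n\to A$ and $B_n/n\to B$.

Fix $\eta>0$. Truncating the Gaussian log-likelihood ratio and adding a constant gives a bounded continuous $\varphi$ with
$$\int e^\varphi\,dN(0,A)=1,\qquad\int\varphi\,dN(0,B)\ge\Delta(A^{-1}B)-\eta.$$
On the cubes of positive probability under $\bar T$, which contain $\bar S$ almost surely, define
$$e^{h(s)}=e^{\varphi(s/\sqrt n)}+\frac{\omega(Q(s))}{nP\{\bar T\in Q(s)\}}.$$
By Lindeberg's theorem, $Ee^{h(\bar T)}\le1+o(1)$.

The events
$$D_i=\Big\{\|\bar\xi_i\|>n/2,\ \max_{j\ne i}\|\bar\xi_j\|\le n/2,\ \|\bar S-\bar\xi_i\|\le n-1\Big\}$$
are disjoint. On $D_i$, the cube $Q(\bar S)$ lies within distance $n$ of $\bar\xi_i$, and $\|\bar S\|\le3\|\bar\xi_i\|$. Therefore
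$$h(\bar S)\ge\varphi(\bar S/\sqrt n)+\sum_i1_{D_i}\{\Lambda_n(\bar\xi_i)-C\|\bar\xi_i\|\}.$$
Take expectations, using independence, (11) and Lindeberg's theorem. Inequality (4) then gives a) up to $\eta$, which is arbitrary.

*2) Density estimates.* We split off a smooth component, in the manner of Prokhorov (1952) and Davis and McDonald (1995). Suppose that the $j$th block sum has law $\Pi_j\ge\delta U_j$. Using independent randomization, set $\tau_j=1$ with probability $\delta\,dU_j/d\Pi_j$ evaluated at that sum, and $\tau_j=0$ otherwise.

The $\tau_j$ are i.i.d. Bernoulli($\delta$). Given them, the block sums are independent, and those with $\tau_j=1$ have law $U_j$. Put $M=\lceil\delta^2n/4\rceil$ and $\Omega=\{\sum_j\tau_j\ge M\}$. Then $P(\Omega^c)=O(e^{-cn})$, even if half of the blocks are discarded. Let $\phi_\Sigma$ denote the $N(0,\Sigma)$ density.

**Lemma 3.** *The measure $P(S\in\cdot\,,\Omega)$ has a $\lambda$-density $p$ with*
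$$\sup_{s\in\mathbb G}|p(s)-\phi_{B_n}(s-ES)|=o(n^{-d/2}).$$
*The analogous statement holds for $T$. The density of a sum of $N$ independent vectors with laws in $\mathcal U_\delta$ differs from its normal approximation by $o(N^{-d/2})$, uniformly in the point and in the laws.*

*Proof.* Let $\psi(t)=E[e^{\mathrm it^T\bar S};\Omega]$. Conditioning on the $\tau_j$ gives
$$|\psi(t)|\le E\Big[\prod_{j:\tau_j=1}|\widehat U_j(t)|;\Omega\Big].$$
Thus $|\psi(t)|\le e^{-\delta M\|t\|^2}$ for $\|t\|\le1$. Applying the Cauchy–Schwarz inequality and Plancherel's identity to two of the factors gives $\int_{\|t\|>1}|\psi|\le Ce^{-\delta(M-2)}$ over the frequency domain.

By Lindeberg's theorem and $P(\Omega)\to1$, we have $\psi(t/\sqrt n)-\exp\{-t^TB_nt/(2n)\}\to0$ for each $t$. Fourier inversion and dominated convergence prove the first two statements. The same argument without $\Omega$ applies to every array of laws from $\mathcal U_\delta$, which proves the last. ∎

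The next lemma uses the standard chaining argument for Gaussian lower bounds; see Hebisch and Saloff-Coste (1993).

**Lemma 4.** *There is $\epsilon_0>0$ such that, for large $n$ and all $|K|\le\epsilon_0n$, the law of $T'=T-T_K$ dominates the measure with $\lambda$-density*
$$n^{-d/2}\exp\big(-C-C\|s-ET'\|^2/n\big)\,1\{\|s-ET'\|\le\epsilon_0n\}.$$

*Proof.* By Lemma 3 there are $N_0$ and $c_0\in(0,1)$ such that two facts hold for $N\ge N_0$. A sum of $N$ or $N+1$ independent vectors from $\mathcal U_\delta$ has density at least $c_0N^{-d/2}$ within distance $4\sqrt N$ of its mean. Every ball of radius $\sqrt N$ has $\lambda$-measure at least $c_0N^{d/2}$.

Let $W$ be a sum of $M$ such vectors. Let $EW+v\in\mathbb G$ with $\|v\|\le\epsilon_1M$, and put $k=1+\lfloor\|v\|^2/M\rfloor$ and $N=\lfloor M/k\rfloor$. For small $\epsilon_1$ and large $M$, we have $N\ge N_0$ and $\|v\|/k\le2\sqrt N$.

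Divide the summands into $k$ groups of size $N$ or $N+1$. In the convolution formula, restrict the centred sum of the first $j$ groups to the ball of radius $\sqrt N$ about $jv/k$, for each $j<k$. Every increment then has norm at most $4\sqrt N$. So the density of $W$ at $EW+v$ is at least
$$(c_0N^{-d/2})^k(c_0N^{d/2})^{k-1}\ge M^{-d/2}\exp(-C-C\|v\|^2/M).\tag{12}$$

If $\epsilon_0\le\delta/2$, at least half of the blocks avoid $K$. Apply the splitting to the sums of the $\zeta_i$ over these blocks. On $\Omega$, let $W$ be the sum over the first $M$ blocks with $\tau_j=1$, and put $W=0$ otherwise. Let $\mathcal F$ be generated by the $\tau_j$ and $T'-W$.

The vector $u=E(T'\mid\mathcal F)-ET'$ satisfies $E\|u\|^2\le\operatorname{tr}(A_n)\le Cn$. So, with probability at least $1/2$, $\Omega$ occurs and $\|u\|\le C\sqrt n$. On that event, (12) with $v=s-ET'-u$ bounds the conditional density of $T'$ at $s$ from below. Taking $\epsilon_0\le\epsilon_1\delta^2/8$ and averaging proves the lemma. ∎

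*3) The upper bound.* Fix $\epsilon\le\epsilon_0/2$. Let $q$ be the $\lambda$-density of the absolutely continuous part of the law of $T$, and write $\bar s=s-ET$. Lemma 3 gives $p\le Cn^{-d/2}$. Lemma 4, used first with $K=\emptyset$ and then after convolution with the law of $T_K$, gives for almost every $s$
$$\log\frac{p(s)}{q(s)}\le C(1+\|\bar s\|^2/n)\qquad\text{if }\|\bar s\|\le2\epsilon n,\tag{13}$$
$$\log\frac{p(s)}{q(s)}\le Cn-\log\max_{|K|\le\epsilon n}P(\|\bar T_K-\bar s\|\le2\epsilon n).\tag{14}$$

Partition the sample space into
$$E_0=\Omega\cap\{\|\bar S\|\le2\epsilon n\},\qquad E_1=(\Omega\setminus E_0)\cap\Big\{\min_i\|\bar S-\bar\xi_i\|\le\epsilon n\Big\},\qquad E_2=(E_0\cup E_1)^c.$$
Let $\pi_j=P(E_j)$, so that $\pi_0\to1$. Let $l_i$ be the log-density of the law of $\xi_i$ with respect to that of $\zeta_i$.

Given $E_j$ with $j=0$ or $1$, the vector $S$ has $\lambda$-density at most $p/\pi_j$. Given $E_2$, the vector $(\xi_1,\dots,\xi_n)$ has density at most $\exp(\sum_il_i)/\pi_2$ with respect to the law of $(\zeta_1,\dots,\zeta_n)$. Convexity of the divergence, together with the data processing inequality on $E_2$, gives
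$$I(S;T)\le\sum_{j=0}^1E\Big[\log\frac{p(S)}{q(S)};E_j\Big]+\sum_iE[l_i(\xi_i);E_2]-\sum_{j=0}^2\pi_j\log\pi_j.\tag{15}$$
The last sum tends to zero. We bound the other contributions in turn.

For each $i$, the event $E_2$ implies that either $\|\bar S-\bar\xi_i\|>\epsilon n$, or fewer than $M$ blocks not containing $i$ have $\tau_j=1$. The union of these two events is independent of $\xi_i$. By (11), its probability is $o(1/n)$ uniformly in $i$. Since $El_i(\xi_i)^+\le I(\xi_i;\zeta_i)+1$, the contribution of $E_2$ is at most $o(1/n)\,O(n)=o(1)$.

On $E_1$, some $i$ satisfies $\|\bar S-\bar\xi_i\|\le\epsilon n$, and necessarily $\|\bar\xi_i\|>\epsilon n$. By (14), $\log(p/q)(S)\le Cn+\Lambda_{n,\epsilon}(\bar\xi_i)$. By (11), the contribution of $E_1$ is at most
$$\sum_iE[\Lambda_{n,\epsilon}(\bar\xi_i);\|\bar\xi_i\|>\epsilon n]+o(1).$$

Finally, let $h_n=\log(\phi_{B_n}/\phi_{A_n})$. This function is quadratic, so $Eh_n(\bar S)=\Delta(H_n)$ exactly, and $|h_n(s)|\le C(1+\|s\|^2/n)$. For fixed $R$, Lemma 3 gives $\log(p/q)(s)\le h_n(\bar s)+o(1)$ uniformly over almost all $s$ with $\|\bar s\|\le R\sqrt n$. With (13), the contribution of $E_0$ is therefore at most
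$$\Delta(H_n)+o(1)+C\,E\big[1+\|\bar S\|^2/n;\ \{\|\bar S\|>R\sqrt n\}\cup E_0^c\big].$$
By uniform integrability, the last term vanishes as $n\to\infty$ and then $R\to\infty$. Substituting the three bounds into (15) proves b).

### A.6. Proof of Proposition 1

For $v\in\mathbb Z^n$, the subspace $v^\perp$ is spanned by rational vectors. Hence $X^Tv=0$ if and only if $\widetilde X^Tv=0$. The statistics $X^Ty$ and $\widetilde X^Ty$ thus induce the same partition of $\mathbb Z^n$, and $J_n=I(\widetilde X^TY;\widetilde X^TZ)$.

If $r=n$, this partition consists of singletons. That happens whenever one column has entries linearly independent over $\mathbb Q$, which proves b).

For a), let $\widetilde Z$ have law $\widetilde F_n$. The log-density of $\widetilde F_n$ with respect to $F_n$ is an affine function $h$ of $\widetilde X^Ty$. It is therefore also the log-ratio of the mass functions of $\widetilde X^T\widetilde Z$ and $\widetilde X^TZ$, and so $J_n=\widetilde J_n+Eh(\widetilde X^TY)$. By (1) for the design $\widetilde X$,
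$$Eh(\widetilde X^TY)=Eh(\widetilde X^T\widetilde Z)=I(\widetilde F_n;F_n).$$

### A.7. Proof of Proposition 2

By (5), $L_n(y)\to0$ for each $y$, and $L_n\le L_1+1$ for large $n$. Section A.2 shows that $EL_1(\bar\xi_1)<\infty$. Hence $R_n=o(n)$, and $J_n=o(n)$ by (3).

For the second statement we may assume that $\epsilon_n\ge1/n$. Choose positive integers $n_0<n_1<\cdots$ such that $\epsilon_n\le4^{-k}$ for $n>n_{k-1}$. Let $t_1=1$ and $t_{k+1}=8n_kt_k$. Let $F$ have the strongly log-concave density $e^{-V}$, where
$$V(y)=v_0+y^2+\sum_{k\ge1}t_{k+1}(|y|-t_k)_+$$
and $v_0$ is the normalizing constant. Since $V(t_{k+1})\le v_0+3t_{k+1}^2$, Lemma 2 with $D_k=[t_{k+1}-1,t_{k+1}]$ and $p_k=c2^{-k}t_{k+1}^{-2}$ gives $G\in\mathcal G(F)$ with $H=1$.

Let $n_{k-1}<n\le n_k$ and $y\in D_k$. If $\sum_{i\le n}\zeta_i\ge y-n$, then $\sum_{i\le n}(\zeta_i-t_k)_+\ge t_{k+1}/2$. Also,
$$E\exp\{t_{k+1}(\zeta_1-t_k)_+\}\le\int e^{-v_0-z^2}\,dz<\infty.$$
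Markov's inequality gives $L_n(y)\ge t_{k+1}^2/2-Cn\ge t_{k+1}^2/4$ for large $k$. Therefore $R_n\ge c2^{-k}n\ge c2^kn\epsilon_n$, and (2) completes the proof.

## Appendix B. Commonly used GLMs

We verify Condition 4, holding any dispersion or shape parameter fixed. Write $\ell(z)=-\log P_\theta([z-1,z+1])$.

*Linear regression.* Here $\mathcal S=\mathbb R$ and $\ell(z)\le C(1+z^2)$, so (i) holds.

*Logistic regression.* Here $\mathcal S=[0,1]$ and $\ell$ is bounded on $\mathcal S$, so (ii) holds with $a=1$.

*Poisson regression.* Stirling's formula gives $\ell(z)\le C\{1+z\log(2+z)\}$ for $z\ge0$. Any $a>1$ may be used, so (ii) holds in every dimension.

*Gamma, inverse Gaussian and negative binomial regression.* Here $\ell(z)\le C(1+z)$ for $z\ge0$, so (ii) holds with $a=1$.
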